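\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of Equitability up to One Item\\ for Normalized $\{-1,0,1\}$ Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation of indivisible goods and chores is \emph{equitable up to one item} (EQ1) if any gap between two agents' utilities can be closed by disregarding a single item. Hosseini and Sethia showed that an EQ1 allocation exists, and can be found in polynomial time, when valuations are additive, item values lie in $\{-1,0,1\}$, and all agents have the same value for the whole set of items. For item values in $\{-1,1\}$ they obtained equitability up to any item (EQX). We prove both statements with one short argument. By symmetry, the whole set may be assumed to have nonnegative value. The agents take turns picking items worth $1$ to them until some agent values the remaining pool at $0$, and that agent takes the pool. The procedure runs in $O(nm)$ time for $n$ agents and $m$ items, and needs only that the agents agree on the sign of the whole set. Under this sign condition, the same stopping rule also gives a short proof of the known existence of EQ1 allocations for arbitrary additive valuations.
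\end{abstract}

\section{Introduction}

When a group divides a set of tasks, a task that one member enjoys may be a burden to another. \emph{Equitability} asks that all members end up with the same utility, each measured by her own valuation \citep{DS61}. Indivisible items can make this impossible, so one asks for equitability up to one item (EQ1) or up to any item (EQX). If the agents disagree about which items are goods and which are chores, even EQ1 can fail.

\begin{example}[\citealp{HS25}]\label{ex:none}
There are two items. One agent values each at $1$, and the other values each at $-1$. The two utilities differ by $2$ however the items are divided, and disregarding an item changes the gap by only $1$.
\end{example}

\citet{HS25} therefore consider \emph{normalized} instances, in which the whole set of items is worth the same to everyone. Their main theorem states that, for any number of agents with normalized additive valuations, one can compute in polynomial time an EQ1 allocation if item values lie in $\{-1,0,1\}$, and an EQX allocation if they lie in $\{-1,1\}$ (their Theorems~4.3 and~4.1). Their algorithm allocates greedily until it is stuck, and then moves allocated items between agents so that it can continue.

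We show that it suffices to stop earlier. Before a round-robin procedure can get stuck, some agent values the entire remaining pool at exactly zero. She can take all of it without changing any utility.

\subsection{Our Contributions}

\paragraph{Symmetric valuations.}
Theorem~\ref{thm:main} contains both parts of the theorem of Hosseini and Sethia, including polynomial running time. Its proof, in Section~\ref{sec:main}, uses no lemma and no outside result. It requires only that the agents' values for the whole set be all nonnegative or all nonpositive. The existence of EQ1 allocations under this weaker hypothesis is already known \citep{HPSY25}, so our contribution is the proof. Table~\ref{tab:compare} compares it with the two earlier ones.

\paragraph{General additive valuations.}
Section~\ref{sec:additive} applies the same stopping rule to arbitrary additive valuations under the same sign condition. At most one pick has to be undone at the end. This reproves the additive case of a theorem of \citet{HPSY25}, and is not needed for Theorem~\ref{thm:main}.

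\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.38\textwidth}p{0.36\textwidth}@{}}
\toprule
Proof & Procedure & Analysis\\
\midrule
\citet{HS25} & Greedy picks, four kinds of transfers, and a further reallocation step & Counting argument to exclude a deadlock; completion lemma for $\{-1,1\}$\\[3pt]
\citet{HPSY25} & Greedy picks; two stopping tests involving the pool, the bundles, and the minimum utility & Two invariants relative to a moving threshold; three termination cases\\[3pt]
Theorem~\ref{thm:main} & Round robin; one stopping test involving only the pool & An integer falling in steps of at most $1$ cannot skip $0$\\
\bottomrule
\end{tabular}
\caption{Three proofs of EQ1 for normalized additive $\{-1,0,1\}$ valuations. The second also covers much larger classes of valuations.}
\label{tab:compare}
\end{table}

\subsection{Related Work}

\paragraph{Equitability for goods or chores.}
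For additive instances with only goods or only chores, EQ1 allocations exist and can be computed efficiently \citep{GMT14,FSVX19,FSVX20}. The greedy rule in which an agent of least utility picks next comes from this line of work. When every pick is worth $1$, it becomes round robin.

\paragraph{Equitability for mixtures.}
\citet{BBPP24} show that EQX can fail for two agents with normalized additive valuations. The work closest to ours, and the simplest earlier proof that we know, is that of \citet[Theorem~4.2 and Algorithm~2]{HPSY25}. They obtain EQ1 for a class containing all submodular and all doubly monotone valuations, provided that every agent values the whole set nonnegatively. The plan of making greedy picks and then handing the whole pool to one agent is theirs.

The difference lies in when to stop. With $A_i$ the bundle of agent $i$, $R$ the pool, and $\mu$ the least current utility, they test whether $v_i(A_i\cup R)\le\mu$ for some $i$, and then whether $v_i((A_i\cup R)\setminus\{h\})\le\mu$ for some $i$ and $h\in R$. Even for $\{-1,0,1\}$ valuations, handing over the pool may then change the recipient's utility. One must track a threshold to show that she ends up neither too poor nor too rich. Our test is $v_i(R)=0$. It does not refer to bundles or utilities, and the handover changes no utility, so this part of the analysis disappears.

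\paragraph{Leftovers of value zero.}
Giving leftover items to someone who values them at zero is a familiar device. \citet{BKPR24} use it as a terminal case for envy-freeness up to one item under identical trilean valuations. The two-agent algorithm of \citet{HPSY25} starts by checking whether the first agent values the whole set at zero. Our observation is that, for normalized $\{-1,0,1\}$ valuations, round robin \emph{always} reaches this easy case.

\section{Preliminaries}

\paragraph{Setting.}
There are $n$ agents and a set $O$ of $m$ items. Valuations are additive: agent $i$ values $S\subseteq O$ at $v_i(S)=\sum_{o\in S}v_i(o)$. An item $o$ is a \emph{good} for $i$ if $v_i(o)\ge0$, and a \emph{chore} for $i$ if $v_i(o)\le0$. An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of all of $O$ into possibly empty bundles. The \emph{utility} of agent $i$ is $v_i(A_i)$.

\paragraph{Equitability.}
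Suppose that $v_i(A_i)<v_j(A_j)$. Consider the inequalities
\begin{align*}
v_i(A_i)&\ge v_j(A_j\setminus\{g\}), &&\text{one for each good $g\in A_j$ of agent $j$,}\\
v_i(A_i\setminus\{c\})&\ge v_j(A_j), &&\text{one for each chore $c\in A_i$ of agent $i$.}
\end{align*}
The allocation is \emph{EQ1} if, for every such pair $i,j$, at least one of these inequalities holds. It is \emph{EQX} if all of them hold. It is \emph{EQX$^+_-$} if all those hold in which the removed item has nonzero value to its owner. Negating every valuation exchanges the richer agent with the poorer one and goods with chores, so it preserves all three properties.

\paragraph{Normalization.}
An instance is \emph{normalized} if $v_1(O)=\dots=v_n(O)$. We call it \emph{sign-consistent} if $v_i(O)\ge0$ for all $i$, or $v_i(O)\le0$ for all $i$. Every normalized instance is sign-consistent.

\section{Symmetric Valuations}\label{sec:main}

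\begin{theorem}\label{thm:main}
Consider a sign-consistent (in particular, a normalized) additive instance with item values in $\{-1,0,1\}$. An allocation in which any two utilities differ by at most $1$ exists and can be found in $O(nm)$ time. This allocation is EQ1 and EQX$^+_-$. If all item values lie in $\{-1,1\}$, it is EQX.
\end{theorem}

\begin{algorithm}[ht]
\caption{Round robin until the pool is worth zero to someone}
\label{alg:main}
\textbf{Input:} Additive $\{-1,0,1\}$ valuations with $v_i(O)\ge0$ for all $i$\\
\textbf{Output:} An allocation whose utilities differ by at most $1$
\begin{algorithmic}[1]
\STATE $R\gets O$
\WHILE{$v_i(R)>0$ for every agent $i$}
\STATE The next agent in the cyclic order $1,\dots,n,1,\dots$ takes from $R$ an item that she values at $1$
\ENDWHILE
\STATE Give $R$ to an agent $j$ with $v_j(R)=0$
\end{algorithmic}
\end{algorithm}

\begin{proof}
Negating all valuations if necessary, assume that $v_i(O)\ge0$ for all $i$, and run Algorithm~\ref{alg:main}. Each pick is possible, because the picker values $R$ positively. The integers $v_i(R)$ start out nonnegative. A pick is made only when all of them are at least $1$, and it lowers each by at most $1$, so they stay nonnegative. Hence, when the loop stops after at most $m$ picks, some agent values $R$ at exactly $0$. After she takes $R$, every agent's utility equals her number of picks, and these numbers differ by at most $1$.

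\smallskip\noindent\emph{Fairness.}
If $v_i(A_i)<v_j(A_j)$, the gap is exactly $1$. Removing any item that $j$ values at $1$ from $A_j$, or any item that $i$ values at $-1$ from $A_i$, closes it. This is EQX$^+_-$, which is EQX when no value is $0$. Since $v_j(A_j)>0$, the bundle $A_j$ contains an item that $j$ values at $1$, which gives EQ1.

\smallskip\noindent\emph{Running time.}
Updating the numbers $v_i(R)$ takes $O(n)$ time per pick. Each agent finds all her picks in a single pass over the list of items. The total is $O(nm)$.
\end{proof}

Dividing all values by $w>0$ gives the same fairness guarantees for item values in $\{-w,0,w\}$.

\begin{example}
In the following instance, every agent values the whole set at $3$.
\begin{center}\small
\begin{tabular}{c|rrrrrrr}
 & $o_1$ & $o_2$ & $o_3$ & $o_4$ & $o_5$ & $o_6$ & $o_7$\\ \hline
Agent 1 & $1$ & $1$ & $1$ & $1$ & $0$ & $0$ & $-1$\\
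Agent 2 & $-1$ & $1$ & $0$ & $1$ & $1$ & $1$ & $0$\\
Agent 3 & $0$ & $-1$ & $1$ & $1$ & $1$ & $0$ & $1$
\end{tabular}
\end{center}
As the agents pick $o_1,o_2,o_3$ in turn, their values for the pool change as
\[(3,3,3)\to(2,4,3)\to(1,3,4)\to(0,3,3).\]
Agent 1 then takes $\{o_4,\dots,o_7\}$, and every agent has utility $1$.
\end{example}

Example~\ref{ex:none} shows that sign-consistency cannot be dropped from Theorem~\ref{thm:main}. Nor can EQX be guaranteed when zeros are allowed. If two agents both value two items at $1$ and $0$, their utilities always differ by $1$, and removing the item of value $0$ from either bundle leaves the gap open.

\section{Beyond Symmetric Valuations}\label{sec:additive}

With arbitrary item values, an agent's value for the pool can jump over $0$. It is enough to examine the one pick at which this happens. The following theorem is due to \citet{HPSY25}, and the threshold condition in our proof is their \emph{lower EQ1 witness}.

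\begin{theorem}\label{thm:additive}
Every sign-consistent additive instance has an EQ1 allocation, and one can be found in polynomial time.
\end{theorem}

\begin{proof}
Again assume that $v_i(O)\ge0$ for all $i$. If some agent values $O$ at $0$, give her everything. Otherwise, as long as every agent values the pool positively, let an agent of least utility take from it an item that she values positively.

Consider the last pick, in which agent $p$ takes item $g$. Let $A_i$ and $A_i'$ be the bundles just before and just after it. Let $R$ and $R'=R\setminus\{g\}$ be the corresponding pools, and put $\theta=v_p(A_p)=\min_i v_i(A_i)\ge0$. Say that a bundle $B$ \emph{fits} agent $i$ if $v_i(B)=\theta$, or if $v_i(B)>\theta\ge v_i(B\setminus\{o\})$ for some $o\in B$. Such an item $o$ is necessarily a good for $i$. If all bundles of an allocation fit their owners, the allocation is EQ1: the richer agent of any pair drops to at most $\theta$ on losing one good, while the poorer has at least $\theta$.

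Both $A_i$ and $A_i'$ fit agent $i$. Indeed, each is worth at least $\theta$ to her. If it is worth more, it is nonempty, and removing its most recent pick leaves the least utility at the time of that pick. This is at most $\theta$, because utilities never decrease.

Since the picking stopped, some agent $j$ has $v_j(R')\le0<v_j(R)$.
\begin{itemize}
\item If $v_j(A_j'\cup R')\ge\theta$, give $R'$ to $j$. Her bundle still fits, because we added a set of nonpositive value and her utility is still at least $\theta$.
\item If $v_j(A_j'\cup R')<\theta$, then $j\ne p$, since $v_p(A_p'\cup R')=\theta+v_p(R)>\theta$. Thus $A_j'=A_j$. Undo the last pick and give $R$ to $j$. Her bundle fits, because $v_j(A_j\cup R)>\theta>v_j(A_j\cup R')$.
\end{itemize}
In both cases all items are allocated and all bundles fit. There are at most $m$ picks, each taking polynomial time.
\end{proof}

\section{Conclusion}

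For normalized additive $\{-1,0,1\}$ valuations, EQ1 follows from stopping round robin as soon as someone values the pool at zero. The cyclic order is used only to compare the numbers of picks. When all agents value the whole set nonnegatively, the same proof applies to any infinite picking sequence, and yields an allocation whose utilities are exactly the numbers of turns in some prefix of that sequence.

The procedure makes no attempt at efficiency. If one agent values the whole set at zero, everyone receives utility zero. The results of \citet{HS25} on Pareto optimality and welfare are separate from the theorem treated here, and we have not reproved them.

\end{document}
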